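# Rare Transitions and the Limits of Root-$n$ Rates in Quantile Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how the $W_\infty$ error of quantile distributional policy evaluation depends on the underlying Markov decision process (MDP). When the reward densities lie in $[c_0,C_0]$, the quantile Bellman fixed point $\eta_m$ of each fixed MDP can be estimated from $n$ samples per state–action pair at rate $n^{-1/2}$, uniformly in the resolution $m$. We show that the minimax rate is slower in general. Let $\gamma$ be the discount factor and $\alpha=\log(C_0/c_0)/\log(1/\gamma)$. At fine resolutions, the minimax rate is $n^{-1/\max\{2,\alpha\}}$ if the reward and next state are conditionally independent, and $n^{-1/\max\{2,\alpha+1\}}$ if they may be dependent. We determine both risks up to constants as functions of $n$, $m$ and the smallest nonzero transition probability. When $\alpha>1$, no estimator attains both rates, and the estimator known to be locally asymptotically minimax at each fixed $m$ is polynomially suboptimal under conditional independence. We also determine the exponent of the local minimax risk around each individual MDP when $m$ grows with $n$. It is governed by a ratio of Perron roots.

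## 1 Introduction

Reinforcement learning usually scores a policy by its expected return, which says little about unlikely but severe outcomes. Distributional reinforcement learning [1] estimates the whole return distribution instead. A standard finite representation keeps $m$ quantiles per state [7], and its population target is the fixed point $\eta_m$ of a projected Bellman operator. The $W_\infty$ distance requires all of these quantiles to be accurate, including the extreme ones.

Cheng and Zhang [4] showed that this requirement costs nothing in rate when the reward densities are bounded away from zero. For each such MDP satisfying a nondegeneracy condition, their plug-in estimator has $W_\infty$ error $O(n^{-1/2})$ simultaneously over all $m$. It also attains the exact local asymptotic minimax risk at each fixed $m$.

The first result fixes the MDP, and the second fixes the resolution. We ask what happens when neither is fixed. Is the resolution-free rate uniform over MDPs, or at least over the shrinking neighborhoods that define the local risk? For a single distribution with density at least $c_0$ on $[0,1]$, uniformity follows from the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. For return distributions it can fail polynomially.

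The cause is a likelihood ratio that compounds along the trajectory. To precision $h$, a return is determined by its first $H\approx\log(1/h)/\log(1/\gamma)$ rewards. The probability that all of them are small can differ between two states by a factor $(C_0/c_0)^H=h^{-\alpha}$. A transition of probability $h^\alpha$ can therefore move an extreme quantile by $h$, and it goes unobserved when $h^\alpha\ll1/n$.

### 1.1 Our Contributions

Our first contribution is the minimax risk over MDPs with reward densities in $[c_0,C_0]$, with no logarithmic gap (Theorem 3.1). Write $\kappa=C_0/c_0$. Under conditional independence of the reward and next state, a resolution-free root-$n$ rate is possible if and only if $\kappa\gamma^2\le1$. Without it, the condition is $\kappa\gamma\le1$. The theorem also gives the sharp dependence on the smallest nonzero transition probability $p_*$. For the estimator of [4], it replaces the factor $1/p_*$ in their proof by $p_*^{-(\alpha-1)_+/(2\alpha)}$.

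Our second contribution separates two estimators in the literature. The product estimator of [5] is minimax optimal under conditional independence. The joint estimator of [4] is minimax optimal without it. When the two rates differ, no estimator is optimal in both models (Theorem 3.2).

Our third contribution concerns individual MDPs. Theorem 3.3 bounds the local minimax risk of [4] from both sides, for all $n$ and all sufficiently large $m$. A spectral condition decides whether this risk stays bounded or grows polynomially when $m$ increases with $n$.

The main tool is a sharp perturbation bound for $\eta_m$ (Lemma 4.3). It shows that $\eta_m$ is Hölder continuous in the transition probabilities, uniformly in $m$, with exponent $\min\{1,1/\alpha\}$.

### 1.2 Related Work

**Quantile distributional reinforcement learning.** Rowland et al. [9] analyzed the convergence and approximation error of quantile temporal-difference learning. Cheng, Peng and Zhang [5] proved an $\widetilde O(\sqrt{m/n})$ bound in $W_\infty$, and [4] removed the factor $\sqrt m$ for uniformly positive densities. Cheng, Li, Peng and Zhang [6] matched the latter rate, up to logarithms, with a model-free algorithm. The constants in these statistical bounds depend on the MDP. From [4] we borrow the separation of reward and transition errors, and the use of contraction to pass from one Bellman update to the fixed point.

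**Minimax theory and small deviations.** Zhang et al. [12] gave finite-sample bounds for return distributions in Wasserstein distances of finite order, and Rowland et al. [8] gave near-minimax bounds in $W_1$. We know of no earlier determination of the minimax rate in $W_\infty$. Lower tails of geometrically weighted sums of i.i.d. variables are well understood [2, 10], and Lemma 4.1(c) is a coarse form of such results. We prove it directly because we need uniformity over Markov-modulated rewards. The proof of Theorem 3.2 follows the constrained-risk argument of Brown and Low [3].

Section 2 sets up the problem, and Section 3 states the results. Section 4 derives them from lemmas proved in Appendix A. Section 5 concludes.

## 2 Preliminaries

### 2.1 Problem Setup

Fix finite state and action spaces $\mathcal S,\mathcal A$, a policy $\pi$ and a discount $\gamma\in(0,1)$. Put $B=(1-\gamma)^{-1}$ and $\lambda=\log(1/\gamma)$. A *model* $Q=(Q_{s,a})$ specifies the joint law of the reward and next state on $[0,1]\times\mathcal S$. For an *edge* $e=(s,a,t)$, write
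$$P_e=Q_{s,a}([0,1]\times\{t\}),\qquad J_e(r)=Q_{s,a}((-\infty,r]\times\{t\}).$$
We observe $n$ independent draws from each $Q_{s,a}$, independently across pairs $(s,a)$.

### 2.2 Distributional Bellman Operator and Quantile Projection Operator

Let $\eta=(\eta(s))_s$ be a family of laws on $[0,B]$. Then $(\mathcal T_Q\eta)(s)$ is the law of $R+\gamma Z$, where $a\sim\pi(\cdot\mid s)$, $(R,S')\sim Q_{s,a}$ and, given these, $Z\sim\eta(S')$. The projection $\Pi_m$ places mass $1/m$ at the quantile of each level in $T_m=\{(2i-1)/(2m):1\le i\le m\}$. We allow $m=\infty$, with $\Pi_\infty$ the identity, $T_\infty=(0,1)$ and $1/m=0$.

The distance $W_p$ is the $L^p$ distance between quantile functions, and $\overline W_p$ is its maximum over states. The operator $\Pi_m\mathcal T_Q$ is a $\gamma$-contraction in $\overline W_\infty$ [1]. We denote its fixed point by $\eta_m(Q)$, so $\eta_\infty(Q)$ is the return distribution. For two models, contraction and the triangle inequality give
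$$\frac{\Delta}{1+\gamma}\le\overline W_\infty\big(\eta_m(\tilde Q),\eta_m(Q)\big)\le\frac{\Delta}{1-\gamma},\qquad \Delta=\overline W_\infty\big(\Pi_m\mathcal T_{\tilde Q}\eta_m(Q),\eta_m(Q)\big).\tag{1}$$

### 2.3 Main Assumptions

Fix $0<c_0<1<C_0$, and set $\kappa=C_0/c_0$ and $\alpha=(\log\kappa)/\lambda$.

**Assumption 1 (Regular model).** For each edge, $J_e=P_e\Psi_e$, where $\Psi_e$ is the CDF of a continuous density $p_e$ on $[0,1]$ with $c_0\le p_e\le C_0$.

**Assumption 2 (Conditional independence).** The density $p_{(s,a,t)}=p_{s,a}$ does not depend on $t$.

For $q\in[0,1/4]$, let $\mathcal J(q)$ be the class of regular models whose nonzero transition probabilities are at least $q$. Let $\mathcal P(q)\subset\mathcal J(q)$ be the subclass satisfying Assumption 2. Thus $\mathcal P(0)$ is the uniformly positive regime of [4], except that we do not impose their no-boundary-coincidence condition. Our lower bounds do not exploit such coincidences, and they hold equally at $m=\infty$.

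**Notation and constants.** Unless stated otherwise, $c,C$ and the constants in $\asymp$ depend only on $\gamma,c_0,C_0,|\mathcal S|,|\mathcal A|$. Throughout, $m_0\le m\le\infty$, where $m_0=m_0(\gamma,c_0,C_0)$ is fixed in the proofs. Some such restriction is needed: for $m=1$ and $\gamma$ near one, a Bellman target can have a gap at its median.

## 3 Main Results

### 3.1 Two Quantile Fixed Point Estimators

Let $\widehat Q_{s,a}$ be the empirical law of the sample at $(s,a)$, and let $\widehat Q^{\times}_{s,a}$ be the product of its two marginals. We call $\eta_m(\widehat Q)$ the *joint estimator* [4] and $\eta_m(\widehat Q^\times)$ the *product estimator* [5]. For an estimator $\hat\eta$ and a class $\mathcal C$, write
$$\mathcal R(\hat\eta,\mathcal C)=\sup_{Q\in\mathcal C}\mathbb E_Q\overline W_\infty(\hat\eta,\eta_m(Q)).$$

### 3.2 Minimax Rates

Define $\varrho_m=\exp(-\sqrt{2\lambda\log m})$, with $\varrho_\infty=0$, and
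$$\psi_\beta=\psi_\beta(n,m,q)=n^{-1/2}\max\big\{\varrho_m,\ q^{1/\alpha},\ n^{-1/\beta}\big\}^{-(\beta/2-1)_+}.$$

**Theorem 3.1.** *Let $|\mathcal S|\ge3$. For all $n\ge1$, $m_0\le m\le\infty$ and $q\in[0,1/4]$,*
$$\inf_{\hat\eta}\mathcal R(\hat\eta,\mathcal P(q))\asymp\psi_\alpha,\qquad \inf_{\hat\eta}\mathcal R(\hat\eta,\mathcal J(q))\asymp\psi_{\alpha+1}.$$
*The product estimator attains the first rate, and the joint estimator attains the second.*

Take $q=0$ and $m=\infty$, and let $H_\varepsilon=\log(1/\varepsilon)/\lambda$. The sample sizes needed for accuracy $\varepsilon$ in the two classes are then of order
$$\max\{\varepsilon^{-2},\kappa^{H_\varepsilon}\}\qquad\text{and}\qquad\max\{\varepsilon^{-2},\varepsilon^{-1}\kappa^{H_\varepsilon}\}.$$
The same rates hold once $\log m\ge C\log^2n$. When $m$ is polynomial in $n$ and $\beta>2$, the loss relative to $n^{-1/2}$ is $\exp(\Theta(\sqrt{\log m}))$. This exceeds every power of $\log m$ and is smaller than every power of $m$.

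The change of exponent is specific to $W_\infty$. Every model satisfies $\overline W_1(\eta_m,\eta_\infty)\le B^2/(2m)$ [9]. For finite $p$, replacing any $m>n^p$ by $\max\{m_0,\lceil n^p\rceil\}$ therefore moves the target and the estimator by $O(1/n)$ in $\overline W_p$. Theorem 3.1 then bounds the worst-case $\overline W_p$ risk by $n^{-1/2+o(1)}$.

### 3.3 The Cost of Not Using Conditional Independence

**Theorem 3.2.** *In the setting of Theorem 3.1, for every $L$ there is $c_L>0$, independent of $n,m,q$, such that*
$$\mathcal R(\hat\eta,\mathcal J(q))\le L\psi_{\alpha+1}\quad\Longrightarrow\quad\mathcal R(\hat\eta,\mathcal P(q))\ge c_L\psi_{\alpha+1}.$$
*In particular, the worst-case risk of the joint estimator on $\mathcal P(q)$ is of order $\psi_{\alpha+1}$.*

For example, let $\gamma=1/2$ and $\kappa=4$. On $\mathcal P(0)$ at fine resolutions, the product estimator has worst-case risk of order $n^{-1/2}$, while the joint estimator has worst-case risk of order $n^{-1/3}$.

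### 3.4 Local Minimax Risk across Resolutions

Fix $Q_0\in\mathcal P(0)$ and $b>0$. As in [4], let $\mathcal N_n$ consist of all models with absolutely continuous rewards such that
$$\sum_{s,a}\int\big(\sqrt{dQ_{s,a}}-\sqrt{dQ_{0,s,a}}\big)^2\le b^2/n.$$
The standardized local minimax risk is $r_{n,m}=\sqrt n\,\inf_{\hat\eta}\mathcal R(\hat\eta,\mathcal N_n)$.

For each reward endpoint $j\in\{0,1\}$, define
$$M_j(s,t)=\sum_a\pi(a\mid s)P_{(s,a,t)}\,p_{s,a}(j),\qquad \rho_j(s)=\lim_{K\to\infty}\big[(M_j^K\mathbf 1)(s)\big]^{1/K}.$$
Thus $\rho_j(s)$ is the Perron root of $M_j$ restricted to the states reachable from $s$. Set
$$\alpha_0=\frac1\lambda\max_{j,s,t}\log\frac{\rho_j(t)}{\rho_j(s)},\qquad \varphi_\nu=\max\Big\{1,\ \min\big\{n^{-1/2}\varrho_m^{-\nu},\ n^{\frac12-\frac1{1+\nu}}\big\}\Big\}.$$

**Theorem 3.3.** *For all $n\ge1$ and $m_0\le m\le\infty$, we have $r_{n,m}\ge c$ and*
$$r_{n,m}\le C\varphi_\nu\quad\text{if }\nu>\alpha_0,\qquad\qquad r_{n,m}\ge c\,\varphi_\nu\quad\text{if }0<\nu<\alpha_0.$$
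*The constants may depend on $Q_0,\pi,b,\nu$. The joint estimator attains the upper bound. Consequently:*

1. *$\sup_m\limsup_n r_{n,m}<\infty$ for every $Q_0$.*
2. *If $\alpha_0<1$, then $r_{n,m}\asymp1$ uniformly in $n$ and $m$.*
3. *If $\alpha_0\ge1$, then $\sup_{m_0\le m<\infty}r_{n,m}=n^{\frac12-\frac1{1+\alpha_0}+o(1)}$.*

An irreducible chain has $\alpha_0=0$, so its local risk is of root-$n$ order at all resolutions $m\ge m_0$. When $\alpha_0>1$, the limits in $n$ and $m$ do not commute. For example, take two absorbing states with reward densities $1/2+r$ and $3/2-r$, and let $\gamma=0.9$. Then $\alpha_0\approx10.4$. The local rate is $n^{-1/2}$ at each fixed $m$, with asymptotic constants bounded in $m$, but the resolution-free local rate is about $n^{-0.088}$.

## 4 Proof Outlines

We work at the lower end of the return distribution. Reflection, meaning $r\mapsto1-r$ for rewards and $z\mapsto B-z$ for returns, gives each statement a mirror image with the same proof. To keep this symmetry, we call any $y$ with $F(y-)\le\tau\le F(y)$ a $\tau$-quantile of $F$.

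### 4.1 Analysis of the Bellman Targets

Let $\mathfrak F$ be the set of CDFs of sums $\sum_{k\ge0}\gamma^kR_k$ in which, conditionally on some auxiliary variable, the $R_k$ are independent with densities on $[0,1]$ between $c_0$ and $C_0$. This set is convex. Conditioning on the state–action path shows that it contains the return CDFs of every regular model.

Define the increasing function $h(x)=x/\log(e/x)$ on $(0,1]$, and put $h(x)=1$ for $x>1$. It is the scale on which a return CDF changes by a constant factor.

**Lemma 4.1.** *Let $F,\tilde F\in\mathfrak F$ and $0<x\le1/2$. Let $K=K(x)$ be the least integer with $\gamma^KB\le h(x)$.*

*(a) $F'(z)\asymp F(z)/h(z)$ for $0<z\le1$.*

*(b) $F(x)\asymp\mathbb P(\sum_{k<K}\gamma^kR_k\le x)$, and $\tilde F(x)\le Ch(x)^{-\alpha}F(x)$.*

*(c) $h(x)\asymp\exp\big(-\sqrt{2\lambda\log(1/F(x))}\big)$.*

*(d) For each $\ell>0$, $F'\ge c_\ell>0$ on $[\ell,B-\ell]$, uniformly over $\mathfrak F$.*

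Fix a regular model $Q$. Let $G_t$ and $F_t$ be the CDFs of $\eta_m(Q)(t)$ and $\eta_\infty(Q)(t)$. For $e=(s,a,t)$, define
$$A_e(x)=\int_0^1p_e(r)\,G_t\Big(\frac{x-r}\gamma\Big)dr.$$
Define $A_e^\infty\in\mathfrak F$ in the same way with $F_t$ in place of $G_t$. For nonnegative weights $w$, write $A_w=\sum_ew_eA_e$ and $A_w^\infty=\sum_ew_eA_e^\infty$. The *Bellman target* $(\mathcal T_Q\eta_m(Q))(s)$ has CDF $A_w$, with $w_e=\pi(a\mid s)P_e$ on the edges leaving $s$.

We call $\nu\ge1$ *admissible* if $A_e^\infty(x)\le Lh(x)^{-\nu}A_{e'}^\infty(x)$ for all edges $e,e'$ and all $0<x\le1/2$, and the same holds after reflection. Constants below may depend on $\nu$ and $L$. By Lemma 4.1(b), $\nu=\max\{1,\alpha\}$ is admissible for all regular models with a common $L$.

**Lemma 4.2.** *There are $x_0\in(0,\gamma/2]$ and $C_1\ge1$ such that the following hold for every probability vector $w$ and every admissible $\nu$.*

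*(a) $\|G_t-F_t\|_\infty\le C_0B^2/(2m)$, and $|A_e(x)-A_e^\infty(x)|\le Cx/m$ for $x\ge0$.*

*(b) At every $x>0$ with $1/(8m)\le A_w(x)\le3/4$,*
$$A_w\asymp A_w^\infty,\quad A_w'\asymp \frac{A_w}{h},\quad h\ge c\varrho_m,\quad A_e\le Ch^{-\nu}A_w,\quad G_t(x/\gamma)\le Ch^{-1-\nu}A_w.$$

*(c) $A_w(x_0)\le1/2$. If $\sigma>0$ and $C_1\varrho_m\le\sigma\le h(x_0)$, there is $y$ with $A_w(y)\in T_m$ and $c\sigma\le h(y)\le\sigma$.*

### 4.2 Analysis of the Upper Bounds

For admissible $\nu$, set
$$\omega(d,P)=d\,\max\{d,P,\varrho_m^\nu\}^{1/\nu-1},\qquad\omega(0,P)=0.$$
This function is increasing and concave in $d$.

**Lemma 4.3.** *Let $Q$ be regular and let $\tilde Q$ be any model. Suppose that $\varepsilon,d_e\ge0$ satisfy, for every edge and every $r\in\mathbb R$,*
$$(P_e-d_e)_+\Psi_e(r-\varepsilon)\le\tilde J_e(r)\le(P_e+d_e)\Psi_e(r+\varepsilon),\tag{2}$$
*and that the same holds after reflection. Then*
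$$\overline W_\infty(\eta_m(\tilde Q),\eta_m(Q))\le C\Big[\varepsilon+\sum_e\omega(d_e,P_e)\Big].$$

The next lemma verifies (2) for the joint empirical law.

**Lemma 4.4.** *Let $P_e>0$ and $\varepsilon,d\ge0$. If*
$$|\tilde J_e-J_e|\le\varepsilon P_e+d\,\Psi_e\quad\text{on }\mathbb R,\tag{3}$$
*then (2) holds at $e$ with shift $2\varepsilon/c_0$ and $d_e=2d+2\varepsilon P_e$. For $\tilde Q=\widehat Q$, (3) fails with probability at most $C/(n\varepsilon d)$.*

We now prove the upper bounds in Theorem 3.1. Take $\nu=\max\{1,\alpha\}$. Edges with $P_e=0$ are never observed, so we set $d_e=0$ for them.

*Product estimator.* Let $\widehat\Psi_{s,a}$ be the empirical reward CDF. Since $p_{s,a}\ge c_0$, (2) holds with
$$\varepsilon=\max_{s,a}\|\widehat\Psi_{s,a}-\Psi_{s,a}\|_\infty/c_0,\qquad d_e=|\widehat P_e-P_e|.$$
The DKW inequality gives $\mathbb E\varepsilon\le Cn^{-1/2}$. Put $\bar P=\max\{P_e,1/n\}$. Then $\mathbb Ed_e\le\sqrt{\bar P/n}$ and $\max\{\sqrt{\bar P/n},P_e\}=\bar P$. By Jensen's inequality,
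$$\mathbb E\,\omega(d_e,P_e)\le\sqrt{\bar P/n}\,\max\{\bar P,\varrho_m^\nu\}^{1/\nu-1}\le n^{-1/2}\max\{\bar P,\varrho_m^\nu\}^{1/\nu-1/2}.$$
This is at most $n^{-1/2}$ if $\alpha\le2$. If $\alpha>2$, it is at most $\psi_\alpha$, because $\bar P\ge\max\{q,1/n\}$.

*Joint estimator.* Let $\sigma=\max\{\varrho_m,q^{1/\nu}\}$. For $\varepsilon>0$, take $d=\varepsilon\max\{\varepsilon,\sigma\}^{\nu-1}$. For $P_e\ge q$, we have $\omega(d,P_e)\le\varepsilon$ and $\omega(\varepsilon P_e,P_e)\le\varepsilon$. Concavity then gives $\omega(2d+2\varepsilon P_e,P_e)\le4\varepsilon$. By Lemmas 4.3 and 4.4 and a union bound,
$$\mathbb P\big\{\overline W_\infty(\eta_m(\widehat Q),\eta_m(Q))>C\varepsilon\big\}\le\frac{C}{n\varepsilon^2\max\{\varepsilon,\sigma\}^{\nu-1}}.$$
The number $\psi=\psi_{\alpha+1}$ satisfies $n\psi^2\max\{\psi,\sigma\}^{\nu-1}=1$. The probability is therefore at most $C\psi^2/\varepsilon^2$ for $\varepsilon\ge\psi$. Integrating over $\varepsilon$ bounds the risk by $C\psi$.

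### 4.3 Analysis of the Lower Bounds

The following lemma turns a relative change in a tail probability into a shift of the fixed point.

**Lemma 4.5.** *Let $Q$ be regular, let $A$ be its Bellman target CDF at a state $s$, and let $\sigma$ be as in Lemma 4.2(c). Put $I=\{z>0:h(z)\le\sigma,\ A(z)\ge1/(4m)\}$.*

*(a) Let $\tilde A$ be the CDF of $(\mathcal T_{\tilde Q}\eta_m(Q))(s)$. If $\tilde A\ge(1+\xi)A$ on $I$ for some $\xi\in(0,1]$, then $\overline W_\infty(\eta_m(\tilde Q),\eta_m(Q))\ge c\,\xi\sigma$.*

*(b) For every $z\in I$ and every edge $e$ ending at $t$,*
$$\int_0^\sigma G_t\Big(\frac{z-r}\gamma\Big)dr\ge cA_e^\infty(z)-C\sigma A(z).$$

We apply it to a three-state model with one rare transition.

**Lemma 4.6.** *Let $\beta\in\{\alpha,\alpha+1\}$ and let $N\ge1$ be real. There are $Q\in\mathcal P(q)$ and $\tilde Q\in\mathcal J(q)$, with $\tilde Q\in\mathcal P(q)$ when $\beta=\alpha$, such that*
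$$\overline W_\infty(\eta_m(\tilde Q),\eta_m(Q))\ge c\,\psi_\beta(N,m,q),\qquad\sum_{s,a}\chi^2(\tilde Q_{s,a}\|Q_{s,a})\le\frac1{2N}.$$

For this pair, the laws of the full sample satisfy $1+\chi^2\le e^{n/(2N)}$. With $N=n$, their total variation distance is at most $1/2$. Le Cam's two-point method [11] completes the proof of Theorem 3.1.

We turn to Theorem 3.2. If $\alpha\le1$, the two rates coincide and Theorem 3.1 applies. Otherwise let $\beta=\alpha+1>2$ and $\psi=\psi_\beta(n,m,q)$. For $D\ge1$, we have $\psi_\beta(n/D,m,q)\ge D^{1/\beta}\psi$. Hence there is $D=D(L)$ such that, whenever $n\ge D$, the pair with $N=n/D$ is separated by at least $4L\psi$.

By Markov's inequality, the event $E=\{\overline W_\infty(\hat\eta,\eta_m(\tilde Q))\le2L\psi\}$ has probability at least $1/2$ under $\tilde Q$. The Cauchy–Schwarz inequality gives $\mathbb P_Q(E)\ge e^{-D/2}/4$. On $E$, the error at $Q$ is at least $2L\psi$. This proves the theorem for $n\ge D$. For $n<D$, it follows from Theorem 3.1, since $\psi_\alpha\ge D^{-1/2}$ and $\psi\le1$.

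### 4.4 Analysis of the Local Minimax Risk

In this subsection all population quantities refer to $Q_0$, and constants may depend on $Q_0,\pi,b,\nu$. Let $F^U$ be the return CDF for i.i.d. uniform rewards.

**Lemma 4.7.** *Let $e$ be an edge ending at $t$. As $x\downarrow0$, both $F_t(x)$ and $A_e^\infty(x)$ equal $F^U(x)\,h(x)^{-\lambda^{-1}\log\rho_0(t)+o(1)}$.*

With its mirror image, this shows that every $\nu\ge1$ with $\nu>\alpha_0$ is admissible. The next lemma isolates the effect of transitions that are impossible under $Q_0$.

**Lemma 4.8.** *Let $\nu$ be admissible and let $\tilde Q$ be any model. Let $D$ be the supremum of $|\tilde Q_{s,a}-Q_{0,s,a}|$ over all pairs $(s,a)$ and all sets of the form (interval)$\,\times\{t\}$. Let $\mu$ be the largest $\tilde P_e$ over edges with $P_e=0$, or zero if there are none. Then*
$$\overline W_\infty(\eta_m(\tilde Q),\eta_m(Q_0))\le C\big[D+\min\{\mu^{1/(1+\nu)},\mu\varrho_m^{-\nu}\}\big].$$

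*Upper bound.* Since $\varphi_\nu=1$ for $\nu\le1$, we may assume $\nu\ge1$. Every $Q\in\mathcal N_n$ has $D\le b/\sqrt n$, and gives total mass at most $b^2/n$ to the edges with $P_e=0$. Under $Q$, the empirical model therefore has $\mathbb ED\le C/\sqrt n$ by the DKW inequality, and $\mathbb E\mu\le b^2/n$. Apply Lemma 4.8 to both $Q$ and $\widehat Q$. Jensen's inequality and the triangle inequality give $r_{n,m}\le C\varphi_\nu$.

*The bound $r_{n,m}\ge c$.* At one state $s$, replace each $Q_{0,s,a}$ by
$$(1-\xi)Q_{0,s,a}+\xi\,Q_{0,s,a}(\,\cdot\mid R\le1/2).$$
Each $\chi^2$ divergence is at most $2\xi^2/c_0$, and $\tilde A\ge(1+c_0\xi/2)A$ on $[0,1/2]$. Take $\xi$ to be a small multiple of $n^{-1/2}$, so that the new model lies in $\mathcal N_n$. Lemma 4.5(a) with $\sigma=h(x_0)$ and Le Cam's method give the bound.

*The bound $r_{n,m}\ge c\varphi_\nu$.* By reflection, assume that $\alpha_0$ is attained at $j=0$ and states $s,t$. Set $\sigma=\max\{n^{-1/(1+\nu)},C_1\varrho_m\}$. If $\sigma$ exceeds a small constant, then $\varphi_\nu\le C$ and the preceding bound suffices.

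Otherwise choose $a$ with $\pi(a\mid s)>0$, put $\mu=\min\{b^2,1\}/(2n)$, and change only
$$\tilde Q_{s,a}=(1-\mu)Q_{0,s,a}+\mu\,\mathrm{Unif}[0,\sigma]\otimes\delta_t.$$
Then $\tilde Q\in\mathcal N_n$, and the two sample laws are within $n\mu\le1/2$ in total variation. On $I$, Lemmas 4.7 and 4.2(b) give $A_{(s,a,t)}^\infty\ge\sigma^{-\nu}F_s\ge c\sigma^{-\nu}A$. Since $\sigma$ is small, Lemma 4.5(b) yields
$$\tilde A\ge(1-\mu)A+c\mu\sigma^{-1-\nu}A\ge(1+c'\mu\sigma^{-1-\nu})A\quad\text{on }I.$$
Here $\mu\sigma^{-1-\nu}\le1$. By Lemma 4.5(a), the two fixed points are separated by at least
$$c\mu\sigma^{-\nu}\asymp\min\{n^{-1/(1+\nu)},\ n^{-1}\varrho_m^{-\nu}\}.$$
Le Cam's method completes the proof of Theorem 3.3.

## 5 Conclusions

We have determined the minimax $W_\infty$ risk for the quantile Bellman fixed point under uniformly positive reward densities. Each individual MDP admits a resolution-free root-$n$ rate, but the minimax exponent depends on the density ratio and the discount factor. Using conditional independence of the reward and next state can improve this exponent. Around a given MDP, a ratio of Perron roots plays the role of the density ratio. We have not tracked how the constants and $m_0$ depend on the horizon, and we have not treated densities that vanish at the endpoints.

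## Appendix A: Omitted Proofs of Section 4

### A.1 Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.** The bounds below are preserved under mixtures, so we assume that the $R_k$ are independent. Let $Y_k=\gamma^kR_k$ have density $g_k$. Put $Z=\sum_kY_k$ and $Z_k=Z-Y_k$. The density $f=F'$ is continuous.

(a) We use the standard size-bias identity. Computing the density of $\mathbb E[Z;Z\in dz]$ term by term gives, for almost every $z$,
$$zf(z)=\sum_{k\ge0}\mathbb E\big[(z-Z_k)\,g_k(z-Z_k)\big].$$
For $0\le y\le\gamma^k$, the quantity $yg_k(y)$ is within a factor $\kappa$ of $\mathbb P(Y_k\le y)$. Each term with $\gamma^k\ge z$ is therefore at least $F(z)/\kappa$. There are at least $c\log(e/z)$ such terms, which gives the lower bound.

The $k$th term is also at most $\kappa\,\mathbb P(z-\gamma^k\le Z\le z)$. For $y\le z\le1$, we have $f(y)\le C_0\mathbb P(Z_0\le z)\le\kappa f(z)$. The term is thus at most $\min\{\kappa F(z),\kappa^2\gamma^kf(z)\}$. Split the sum at the least $k_1$ with $\kappa^2B\gamma^{k_1}\le z/2$. This gives $zf(z)\le2\kappa k_1F(z)$, where $k_1\le C\log(e/z)$. Both bounds extend to every $z\in(0,1]$ by continuity.

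(b) Write $h=h(x)$ and $V=\sum_{k<K}Y_k$. By (a),
$$F(x)\le\mathbb P(V\le x)\le F(x+h)\le CF(x).$$
The joint densities of the first $K$ rewards under $\tilde F$ and $F$ have ratio at most $\kappa^K\asymp h^{-\alpha}$. This gives the second claim.

(c) We have $K\asymp\log(e/x)$, so $x/K\asymp h\asymp\gamma^K$. Comparing $\{V\le x\}$ with a cube and a simplex gives
$$\prod_{k<K}\min\Big\{1,\frac{c_0x}{K\gamma^k}\Big\}\le\mathbb P(V\le x)\le\frac{(C_0x)^K}{K!\,\gamma^{K(K-1)/2}}.$$
Hence $F(x)=\gamma^{K^2/2}e^{O(K)}$. It follows that $\sqrt{2\lambda\log(1/F(x))}=\lambda K+O(1)=\log(1/h)+O(1)$.

(d) Choose $k_2$ with $\gamma^{k_2}B\le\ell/2$. The density of $\sum_{k<k_2}Y_k$ is at least $c_0^{k_2}$ times its counterpart for uniform rewards. The latter is bounded below on $[\ell/2,B-\ell]$, and the remaining sum lies in $[0,\ell/2]$. ∎

**Proof of Lemma 4.2.** (a) The projection changes the target CDF at $s$ by a function $\zeta_s$ with $|\zeta_s|\le1/(2m)$ that vanishes outside $[0,B]$. Along a trajectory from $s$, put $X_k=\gamma^{-k}(x-\sum_{j<k}\gamma^jR_j)$. Iterating the two Bellman equations gives
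$$(G_s-F_s)(x)=\sum_{k<K}\mathbb E\,\zeta_{S_k}(X_k)+\mathbb E\,(G_{S_K}-F_{S_K})(X_K).$$
Given the path and the other rewards, $R_0$ has density at most $C_0$. Hence $\mathbb P(X_k\in[0,B])\le C_0B\gamma^k$. Letting $K\to\infty$ proves the first bound. The second follows because only $r\le x$ contributes to $A_e(x)$ and $A_e^\infty(x)$.

(b) The density $A_e'(x)$ lies between $c_0$ and $C_0$ times the $G_t$-mass of $[(x-1)/\gamma,x/\gamma]$. The same holds for $A_e^\infty$ and $F_t$. By (a),
$$\kappa^{-1}(A_w^\infty)'-C/m\le A_w'\le\kappa(A_w^\infty)'+C/m.\tag{4}$$
Choose $x_0\le\min\{\gamma/2,1/(2C_0)\}$ so that $|A_w-A_w^\infty|\le1/(16m)$ on $[0,x_0]$.

Suppose first that $x\le x_0$. Then $A_w\asymp A_w^\infty\ge1/(16m)$ at $x$, and Lemma 4.1(c) gives $h(x)\ge c\varrho_m$. By Lemma 4.1(a),
$$(A_w^\infty)'\asymp A_w/h\ge\frac1{8m\,h(x_0)}.$$
After decreasing $x_0$, this dominates the errors in (4), so $A_w'\asymp A_w/h$.

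Admissibility gives $A_e^\infty\le Lh^{-\nu}A_w^\infty$. For an edge $e$ ending at $t$, we also have $c_0F_t(x/\gamma)\le(A_e^\infty)'\le CA_e^\infty/h$. The last two claims follow from (a), since $1/m\le8A_w$.

Now suppose that $x>x_0$. Since $A_w'\le C_0$ and $A_w(x)\le3/4$, we have $x\le B-1/(4C_0)$. By Lemma 4.1(d), the quantities $A_w^\infty$, $(A_w^\infty)'$ and $h$ are all of order one at $x$. Every claim then follows from (a) and (4) once $m_0$ is large.

(c) First, $A_w(x_0)\le C_0x_0\le1/2$. Choose $x$ with $h(x)=\sigma$. If $m=\infty$, take $y=x$. Otherwise, Lemma 4.1(c) gives $A_w^\infty(x)\ge2/m$ when $C_1$ is large, so $A_w(x)\ge1/m$. Some $\tau\in T_m$ then lies in $[A_w(x)/3,A_w(x)]$. Choose $y\le x$ with $A_w(y)=\tau$. By (b), $A_w^\infty(y)\asymp A_w^\infty(x)$, and Lemma 4.1(c) gives $h(y)\asymp\sigma$. ∎

### A.2 Proofs of Lemmas 4.3 and 4.4

**Proof of Lemma 4.3.** Fix $\tau\in T_m$ with $\tau\le1/2$. Let $w$ be nonnegative weights with total mass in $[3/4,2]$. After normalization, the equation $A_w(x)=\tau$ concerns a level in $[1/(4m),2/3]$. By Lemma 4.2(b), it has a unique solution $x_w$. We claim that any two such weight vectors satisfy
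$$|x_w-x_{w'}|\le C\sum_e|w_e-w_e'|\,\max\{w_e,w_e',\varrho_m^\nu\}^{1/\nu-1}.\tag{5}$$

Put $w(u)=(1-u)w+uw'$ and $x(u)=x_{w(u)}$. Then
$$A_{w(u)}(x(u'))-A_{w(u)}(x(u))=(u'-u)\sum_e(w_e-w_e')A_e(x(u')).$$
By the density bound in Lemma 4.2(b), $x(\cdot)$ is Lipschitz. Writing $h=h(x(u))$, we obtain almost everywhere
$$|x'(u)|\le C\sum_e|w_e-w_e'|\,\frac{h\,A_e(x(u))}{\tau}.$$
Clearly $A_e(x(u))\le\tau/w_e(u)$. Lemma 4.2(b) also gives $A_e(x(u))\le Ch^{-\nu}\tau$ and $h\ge c\varrho_m$. Therefore
$$\frac{h\,A_e(x(u))}\tau\le C\min\Big\{\frac h{w_e(u)},\,h^{1-\nu}\Big\}\le C\max\{w_e(u),\varrho_m^\nu\}^{1/\nu-1}.$$
For the last step, the minimum is at most $C\varrho_m^{1-\nu}$. It is also at most the geometric mean of its two entries with weights $1-1/\nu$ and $1/\nu$, which equals $w_e(u)^{1/\nu-1}$. Finally, $w_e(u)\ge\min\{u,1-u\}\max\{w_e,w_e'\}$, and $\min\{u,1-u\}^{1/\nu-1}$ is integrable. This proves (5).

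If $\sum_ed_e>1/4$, the lemma follows from the diameter bound $B$. Otherwise fix $s$. On the edges leaving $s$, put $w_e=\pi(a\mid s)P_e$ and $w_e^\pm=\pi(a\mid s)(P_e\pm d_e)_+$. By (2), the CDF $\tilde A$ of $(\mathcal T_{\tilde Q}\eta_m(Q))(s)$ satisfies
$$A_{w^-}(x-\varepsilon)\le\tilde A(x)\le A_{w^+}(x+\varepsilon).$$
Every $\tau$-quantile of $\tilde A$ therefore lies in $[x_{w^+}-\varepsilon,\ x_{w^-}+\varepsilon]$. By (5), the monotonicity of $\omega$ in $d$, and $\pi(a\mid s)\le1$,
$$|x_{w^\pm}-x_w|\le C\sum_e\omega(d_e,P_e).$$
Reflection handles $\tau>1/2$, and (1) finishes the proof. ∎

**Proof of Lemma 4.4.** Drop the index $e$. For $r<0$, we have $\tilde J(r)=0$ and (2) is immediate. For $r\ge0$,
$$\Psi(r+\varepsilon/c_0)\ge\min\{1,\Psi(r)+\varepsilon\}\ge\frac{\Psi(r)+\varepsilon}{1+\varepsilon}.$$
Thus (3) gives $\tilde J(r)\le(P+\varepsilon P+d)\Psi(r+\varepsilon/c_0)$. The lower bound in (2) is trivial unless $d<P/2$ and $\varepsilon<1/2$. In that case it follows from
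$$\tilde J(r)\ge(P-d)(\Psi(r)-2\varepsilon)_+\ge(P-d)(1-2\varepsilon)\Psi(r-2\varepsilon/c_0).$$

The process $\widehat J$ has the law of $U_n\circ J$, where $U_n$ is the uniform empirical CDF. For every $v>0$,
$$\mathbb E\sup_{u\le v\wedge1}|U_n(u)-u|^2\le8v/n.$$
For $v\le1/2$, this is Doob's inequality for the martingale $(U_n(u)-u)/(1-u)$. For $v>1/2$, it follows from the DKW inequality.

Put $a_1=\varepsilon P$ and $a_2=d/P$. Apply Markov's inequality on $[0,a_1/a_2]$ and on each interval $[2^ka_1/a_2,\,2^{k+1}a_1/a_2]$, $k\ge0$. Summing gives
$$\mathbb P\{\exists u:|U_n(u)-u|>a_1+a_2u\}\le\frac C{na_1a_2}=\frac{C}{n\varepsilon d}.\qquad∎$$

### A.3 Proofs of Lemmas 4.5 and 4.6

**Proof of Lemma 4.5.** (a) Take $y$ from Lemma 4.2(c), and let $\tau=A(y)$. On the part of $[y/2,y]$ where $A\ge\tau/2$, Lemma 4.2(b) gives $(\log A)'\le C/h(y)$. For a small constant $c$, the point $z=y-c\xi h(y)$ therefore satisfies $A(z)>\tau/(1+\xi)$. Then $z\in I$ and $\tilde A(z)>\tau$. Every $\tau$-quantile of $\tilde A$ is thus at most $z$, and (1) gives the claim.

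(b) Let $U(z)=\int_0^1F_t((z-r)/\gamma)\,dr$. Then $U\in\mathfrak F$ and $U\ge A_e^\infty/C_0$. Since $h(z)\le\sigma$, Lemma 4.1(a) gives
$$\int_0^\sigma F_t\Big(\frac{z-r}\gamma\Big)dr=U(z)-U(z-\sigma)\ge cU(z).$$
Replacing $F_t$ by $G_t$ costs at most $C\sigma/m\le4C\sigma A(z)$. ∎

**Proof of Lemma 4.6.** Since $c_0<1<C_0$, there are $\delta>0$ and continuous densities $p^\pm$ with values in $[c_0,C_0]$ such that $p^+=C_0$ and $p^-=c_0$ on $[0,\delta]$. Let $F^\pm$ be the return CDFs for i.i.d. rewards with these densities. We first show that Lemma 4.1(b) is sharp:
$$F^+(x)\ge c\,h(x)^{-\alpha}F^-(x),\qquad0<x\le1/2.\tag{6}$$

Shifting $R_k$ down by $\delta$ and using Lemma 4.1(a), we get
$$\mathbb P^-(Z\le x,\ R_k>\delta)\le\kappa F^-(x-\delta\gamma^k)\le\kappa F^-(x)\,e^{-c\delta\gamma^k/h(x)}.$$
Let $K=K(x)$. For a large constant $k_0$, these bounds sum over $k<K-k_0$ to at most $F^-(x)/2$. Hence the event
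$$\Big\{\sum_{k<K}\gamma^kR_k\le x,\ \ R_k\le\delta\text{ for all }k<K-k_0\Big\}$$
has $\mathbb P^-$-probability at least $F^-(x)/2$. On this event, the likelihood ratio $d\mathbb P^+/d\mathbb P^-$ of the first $K$ rewards is at least $\kappa^{K-2k_0}$. Lemma 4.1(b) now gives (6).

*The base model.* Let $\sigma_1\le\min\{h(x_0),1/4,4^{-1/\alpha}\}$ be a small constant, and enlarge $m_0$ so that $C_1\varrho_{m_0}\le\sigma_1$. Put $\sigma=\sigma_1$ if $\beta\le2$. Otherwise put
$$\sigma=\min\big\{\sigma_1,\ C_1\max\{\varrho_m,q^{1/\alpha},N^{-1/\beta}\}\big\}.$$
Set $v=\max\{\sigma^\alpha,q\}$. Then $v\le1/4$, $v\asymp\sigma^\alpha$ and $N\sigma^\beta\ge c$.

In the model $Q$, all actions have the same effect. The states $+$ and $-$ are absorbing, with reward densities $p^+$ and $p^-$. A third state $o$ has a uniform reward and, independently, moves to $+$ with probability $v$ and to $-$ otherwise. Any further states are absorbing with uniform rewards. The target CDF at $o$ is $A=vA_++(1-v)A_-$, where $A_\pm$ belong to the edges $o\to\pm$.

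Let $I$ be as in Lemma 4.5. For $z\in I$, we have $z/\gamma\le1/2$ and $h(z/\gamma)\le C\sigma$. By (6), $A_+^\infty\ge c\sigma^{-\alpha}A_-^\infty$ on $I$. Since $v\ge\sigma^\alpha$, Lemma 4.2(b) gives $vA_+^\infty\ge cA$ there. Lemma 4.2(a) also gives $|A_\pm-A_\pm^\infty|(z)\le CzA(z)$. For small $\sigma_1$, we conclude that
$$vA_+^\infty\ge cA\qquad\text{and}\qquad v(A_+-A_-)\ge cA\qquad\text{on }I.\tag{7}$$

*The alternative for $\beta=\alpha$.* For $\xi\in(0,1]$, replace $v$ by $(1+\xi)v$. The new model lies in $\mathcal P(q)$. By (7), $\tilde A\ge(1+c\xi)A$ on $I$. Each $\chi^2$ divergence is at most $2\xi^2v$.

*The alternative for $\beta=\alpha+1$.* Let $g_0=\min\{1-c_0,C_0-1\}$. Let $g$ equal $g_0$ on $[0,\sigma]$, decrease linearly to zero at $2\sigma$, and vanish on $[2\sigma,1/2]$. Extend it by $g(1-r)=-g(r)$. Keep $v$, and replace the reward density on the edges $o\to+$ by $1+\xi g$. The new model lies in $\mathcal J(q)$. By Lemma 4.5(b) and (7), for small $\sigma_1$,
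$$\tilde A(z)-A(z)\ge\xi vg_0\int_0^\sigma G_+\Big(\frac{z-r}\gamma\Big)dr\ge c\,\xi A(z),\qquad z\in I.$$
Each $\chi^2$ divergence is at most $4\xi^2v\sigma$.

In both cases, the total divergence is at most $C\xi^2\sigma^\beta$, and Lemma 4.5(a) gives a separation of at least $c\xi\sigma$. Take $\xi$ to be a small multiple of $(N\sigma^\beta)^{-1/2}$. The divergence is then at most $1/(2N)$, and $\xi\sigma\asymp N^{-1/2}\sigma^{1-\beta/2}\asymp\psi_\beta(N,m,q)$. ∎

### A.4 Proofs of Lemmas 4.7 and 4.8

**Proof of Lemma 4.7.** Let $K=K(x)$ and $\Omega=\{r\in[0,1]^K:\sum_{k<K}\gamma^kr_k\le x\}$. By Lemma 4.1(b),
$$F_t(x)\asymp\mathbb E\int_\Omega\prod_{k<K}p_{s_k,a_k}(r_k)\,dr,\qquad F^U(x)\asymp\operatorname{vol}(\Omega),$$
where the expectation is over state–action paths $(s_k,a_k)$ from $t$.

Given $\zeta>0$, choose $\delta>0$ such that $|\log(p_{s,a}(r)/p_{s,a}(0))|\le\zeta$ for all $s,a$ and $r\le\delta$. On $\Omega$, we have $r_k\le x\gamma^{-k}$. This is at most $\delta$ for all but $o(K)$ indices, because $\log(x/h(x))=o(K)$. At the remaining indices, the density ratio lies in $[1/\kappa,\kappa]$. Since $\zeta$ is arbitrary,
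$$F_t(x)=F^U(x)\,(M_0^K\mathbf 1)(t)\,e^{o(K)}.$$
The same argument applies to $A_e^\infty$, with $p_e(0)(M_0^{K-1}\mathbf 1)(t)$ in place of $(M_0^K\mathbf 1)(t)$. The claim follows from $\lambda K=\log(1/h(x))+O(1)$. ∎

**Proof of Lemma 4.8.** Let $p_*$ be the smallest nonzero $P_e$. For edges with $P_e>0$, (3) holds with $\varepsilon=D/p_*$ and $d=0$. Thus (2) holds at these edges with shift $CD$ and $d_e=CDP_e$, and $\omega(d_e,P_e)\le CD$. If $\mu=0$, Lemma 4.3 finishes the proof.

Otherwise put $\varepsilon_1=\mu^{1/(1+\nu)}$. For edges with $P_e=0$,
$$\tilde J_e(r)\le\mu\mathbf 1\{r\ge0\}\le(\varepsilon_1^\nu/c_0)\,\Psi_e(r+\varepsilon_1).$$
Since $\omega(d,0)\le d^{1/\nu}$, Lemma 4.3 gives the bound $C(D+\mu^{1/(1+\nu)})$.

It remains to prove the bound $C(D+\mu\varrho_m^{-\nu})$. We may assume that $D$ and $\mu\varrho_m^{-1-\nu}$ are below a small constant, since otherwise it follows from the first bound. Fix $s$ and $\tau\in T_m$ with $\tau\le1/2$. Define $w^\pm$ as in the proof of Lemma 4.3, now with $d_e=0$ when $P_e=0$. With $\varepsilon=CD$,
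$$A_{w^-}(x-\varepsilon)\le\tilde A(x)\le A_{w^+}(x+\varepsilon)+\mu\sum_tG_t(x/\gamma).$$
By (5), $|x_{w^\pm}-x_w|\le CD$.

Let $y$ be a $\tau$-quantile of $\tilde A$. Then $y\le x_{w^-}+\varepsilon$. For the lower bound on $y$, we need only consider the case $z:=y+\varepsilon<x_{w^+}$. Put $h=h(x_{w^+})$. Lemma 4.2(b), applied at $x_{w^+}$, gives $h\ge c\varrho_m$ and
$$\tau\le\tilde A(y)\le A_{w^+}(z)+\xi\tau,\qquad\xi=C\mu h^{-1-\nu}\le\tfrac12.$$
Hence $A_{w^+}\ge\tau/2$ on $[z,x_{w^+}]$, and Lemma 4.2(b) shows that its density there is at least $c\tau/h$. Therefore
$$x_{w^+}-z\le C\xi h\le C\mu\varrho_m^{-\nu}.$$
Reflection and (1) complete the proof. ∎
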